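# A short proof, with corrections, of the efficiency theorem for weighted partially linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kim and Cho (2018) found that, in partially linear quantile regression for longitudinal data, a global empirical likelihood weight should be used for both kinds of coefficients. A local or equal weight for the time-varying coefficient adds a nonnegative definite term to the limiting variance of the time-invariant one. We give a short, self-contained proof. Deleting subjects and reweighting them are treated as small perturbations of one unweighted local fit, and a single expansion covers all three weights. The printed theorem needs corrected variance and bias formulas and a stronger bandwidth condition. We assume $nh^2/\log^2n\to\infty$, and show that the conclusion can fail when $nh^2\to0$. Our other conditions are uniform versions of those stated or used in the original proof. They include a compact time interval, fourth moments and, for the local weight, a nonsingular limiting moment covariance.

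## 1. Introduction

Empirical likelihood weights let quantile regression (QR) exploit within-subject correlation while keeping a convex objective [12]. Kim and Cho [7] carried this idea to the partially linear model

$$Q_\tau(Y_{ij}\mid U_{ij})=Z_{ij}^\top\beta_\tau(t_{ij})+X_{ij}^\top\alpha_\tau,\qquad i=1,\dots,n,\quad j=1,\dots,m,\tag{1.1}$$

which [13] had fitted under working independence. Here $U_{ij}=(t_{ij},Z_{ij},X_{ij})$ contains the time and covariates of the $j$th visit of subject $i$. The main result of [7], its Theorem 2, describes how the weight used for $\beta_\tau(t)$ affects the limiting distribution of the estimator of $\alpha_\tau$.

The proof in [7] is the only one we know. It derives a pointwise Bahadur representation of the local fit, inserts it at every design point, and reduces the resulting kernel double sum. It then computes covariances for each weight separately, using results of [11, 12]. The inserted remainder is controlled only to $o_p\{(nh)^{-1/2}\}$, where $h$ is the bandwidth, although $o_p(n^{-1/2})$ is needed. The usual remedy is a uniform Bahadur representation [8, 6]. Its remainder $\{\log n/(nh)\}^{3/4}$ is still too large at the bandwidth order $n^{-1/3}$ used in [7, Section 4].

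This paper avoids that representation. We show that a small change in the local score moves the local fit by an explicit linear amount. Applied to the weights, this gives their effect directly. Applied to the deletion of one or two subjects, it gives enough independence to linearize the estimating equations by a second-moment bound. The variance comparison is then Pythagoras' identity. Only textbook inequalities and limit theorems are quoted.

Theorem 2 of [7] is false as printed, so we prove a corrected version under the regularity conditions in the Appendix. Its efficiency comparison is unchanged. We correct two formulas and add the condition $nh^2/\log^2n\to\infty$, which allows $h=n^{-1/3}$ and is necessary up to the logarithm. Our treatment of the local weight, like that of [7], requires a matrix $\mathbf B_1$ to be invertible.

Several ingredients are borrowed. The multiplier calculation follows [9, 11], and the orthogonality behind the variance comparison appears in [12, 7]. The convexity and monotonicity devices are classical [10, 2]. The leave-two-out identity is the double centering of [3]. Their Cauchy–Schwarz step is too costly for indicators, and we replace it with conditional independence. Our bandwidth condition parallels the condition of [5] for panel QR, and our counterexample is a kernel analogue of the incidental parameter bias in [1, 4].

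Section 2 defines the estimators. Section 3 states the results and explains the corrections. The Appendix contains the conditions and all proofs.

## 2. Estimation procedures with empirical likelihood weights

Subjects are independent and identically distributed, and the times $t_{ij}$ are independent with density $p_T$. The law of $(U_{ij},Y_{ij})$ does not depend on $j$, and $U=(T,Z,X)$ denotes a generic visit. Auxiliary information comes from the mean model

$$Y_{ij}=Z_{ij}^\top\delta(t_{ij})+X_{ij}^\top\gamma_0+\epsilon_{ij},\qquad E(\epsilon_{ij}\mid U_{ij})=0,\qquad E(\epsilon_{ij}^2\mid U_{ij})=\sigma_{ij}^2.$$

Let $\Sigma_\sigma(t)=E(ZZ^\top/\sigma^2\mid T=t)$, $K_{ij}=K\{(t_{ij}-t)/h\}$ and

$$\tilde X_{ij}=X_{ij}-E(XZ^\top/\sigma^2\mid T=t_{ij})\,\Sigma_\sigma^{-1}(t_{ij})Z_{ij}.$$

For basis matrices $B_1,\dots,B_s$, the global and local estimating functions have $\ell$th blocks

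$$\mathbf h_{i\ell}(\gamma)=\sum_{j,k}B_{\ell,jk}\,\tilde X_{ij}\frac{\epsilon_{ik}-\tilde X_{ik}^\top(\gamma-\gamma_0)}{\sigma_{ij}\sigma_{ik}},\qquad
g_{i\ell}(\delta,\gamma)=\sum_{j,k}B_{\ell,jk}(K_{ij}K_{ik})^{1/2}Z_{ij}\frac{Y_{ik}-X_{ik}^\top\gamma-Z_{ik}^\top\delta}{\sigma_{ij}\sigma_{ik}}.$$

These are (2.4) and (2.3) of [7], with the population profile of $\delta$ given $\gamma$ written out. As in the proofs there, this profile and $\sigma$ are treated as known, and a single bandwidth is used.

The *global weight* and $\hat\gamma$ maximize $\prod_iw_i$ over probability vectors $w$ and over $\gamma$, subject to $\sum_iw_i\mathbf h_i(\gamma)=0$. The *local weight* at $t$ is defined likewise from $\delta\mapsto g_i(\delta,\hat\gamma)$. The *equal weight* is $1/n$.

Let $\psi(v)=\tau-\mathbf 1(v<0)$ and $\rho_\tau(v)=v\psi(v)$. Let $w_i^n$ be any of the three weights, and let $w_i^p$ be the global weight. Given a pilot value $\tilde\alpha$, choose measurable minimizers

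$$\{\hat\beta_\tau(t),\hat\beta^*_\tau(t)\}\in\operatorname*{argmin}_{\beta,\beta^*}\sum_iw_i^n\sum_j\rho_\tau\big[Y_{ij}-X_{ij}^\top\tilde\alpha-Z_{ij}^\top\{\beta+\beta^*(t_{ij}-t)\}\big]K_{ij},\tag{2.1}$$

$$\hat\alpha_\tau\in\operatorname*{argmin}_\alpha\sum_iw_i^p\sum_j\rho_\tau\{Y_{ij}-Z_{ij}^\top\hat\beta_\tau(t_{ij})-X_{ij}^\top\alpha\}.\tag{2.2}$$

The estimator defined in (2.7)–(2.8) of [7], and analyzed in its proof of Theorem 2, has $\tilde\alpha=\alpha_\tau$. We allow any $\sqrt n$-consistent pilot.

## 3. Theoretical studies

Let $\xi_{ij}=Y_{ij}-Q_\tau(Y_{ij}\mid U_{ij})$ have conditional density $f_\xi(\cdot\mid U_{ij})$, and write $f=f_\xi(0\mid U)$. Put $\mu_K=\int u^2K(u)\,du$, $\varphi_K=\int K^2(u)\,du$ and

$$\Sigma_Z(t)=E(ZZ^\top\mid T=t),\quad \Sigma_{fZ}(t)=E(fZZ^\top\mid T=t),\quad D(t)=E(fXZ^\top\mid T=t).$$

### 3.1. Asymptotic properties of $\hat\beta_\tau(t)$

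Our proof of the main theorem does not need Theorem 1 of [7]. We include that result because the same tools give it under its original bandwidth condition.

**Theorem 1.** *Assume (A1)–(A5), (B1), (B2) and, for the local weight, (B3). Let $\tilde\alpha$ be $\sqrt n$-consistent. For each of the three weights and each $t\in(0,1)$,*

$$\sqrt{nmh}\Big\{\hat\beta_\tau(t)-\beta_\tau(t)-\frac{h^2\mu_K}{2}\beta_\tau''(t)\Big\}\xrightarrow{d}N\Big(0,\frac{\tau(1-\tau)\varphi_K}{p_T(t)}\Sigma_{fZ}^{-1}(t)\Sigma_Z(t)\Sigma_{fZ}^{-1}(t)\Big).$$

### 3.2. Asymptotic properties of $\hat\alpha_\tau$

Write $\mathbf h_i=\mathbf h_i(\gamma_0)$, $\Psi=E(\mathbf h_i\mathbf h_i^\top)$, $\Upsilon=E(\partial\mathbf h_i/\partial\gamma)$ and

$$\mathbf L=\Psi^{-1}-\Psi^{-1}\Upsilon(\Upsilon^\top\Psi^{-1}\Upsilon)^{-1}\Upsilon^\top\Psi^{-1}.$$

Then $\mathbf L\Upsilon=0$ and $\mathbf L=\mathbf L\Psi\mathbf L\succeq0$. With $H=D(T)\Sigma_{fZ}^{-1}(T)Z$, define

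$$\mathcal S_i=\sum_j(X_{ij}-H_{ij})\psi(\xi_{ij}),\qquad \mathcal A=E(\mathcal S_i\mathbf h_i^\top),\qquad \mathcal B=\sum_jE\{H_{ij}\psi(\xi_{ij})\mathbf h_i^\top\},$$

$$\Sigma_{fX}=mE(fXX^\top),\qquad \Sigma_{fH}=mE(fHX^\top),$$

$$V=\operatorname{var}(\mathcal S_i)-\mathcal A\mathbf L\mathcal A^\top,\qquad \mathbf b=-m\Sigma_{fX}^{-1}E\{D(T)\beta_\tau''(T)\}.$$

Let $\iota=1$ if $w_i^n$ is the global weight, and $\iota=0$ if it is the local or equal weight.

**Theorem 2.** *Assume the conditions of Theorem 1 and*

$$nh^2/\log^2n\to\infty.\tag{3.1}$$

*Then*

$$\Sigma_{fX}\Big(\hat\alpha_\tau-\alpha_\tau-\frac{h^2\mu_K}{2}\mathbf b\Big)=\frac1n\sum_i\big\{\mathcal S_i-\mathcal A\mathbf L\mathbf h_i-(1-\iota)\mathcal B\mathbf L\mathbf h_i\big\}+\Sigma_{fH}(\tilde\alpha-\alpha_\tau)+o_p(n^{-1/2}).\tag{3.2}$$

*In particular, for $\tilde\alpha=\alpha_\tau$, the limiting distribution of $\sqrt n(\hat\alpha_\tau-\alpha_\tau-h^2\mu_K\mathbf b/2)$ is*

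1. *$N(0,\Sigma_{fX}^{-1}V\Sigma_{fX}^{-1})$ when (2.1) uses the global weight;*
2. *$N\big(0,\Sigma_{fX}^{-1}(V+\mathcal B\mathbf L\mathcal B^\top)\Sigma_{fX}^{-1}\big)$ when (2.1) uses the local or equal weight.*

Expansion (3.2) also covers any $\sqrt n$-consistent fixed point $\hat\alpha_\tau=\tilde\alpha$ of the iteration between (2.1) and (2.2). If $nh^4\to0$ and $\Sigma_{fX}-\Sigma_{fH}$ is nonsingular, both limits hold for such a fixed point with $\Sigma_{fX}-\Sigma_{fH}$ in place of $\Sigma_{fX}$.

### 3.3. Necessity of the corrections

The matrices $\mathcal A$, $\mathcal B$ and $\mathbf L$ are those of [7]. Three things differ from the printed theorem.

First, the leading term of $V$ in [7] uses $X_{ij}$ where $X_{ij}-H_{ij}$ is needed. Take $m=s=1$, $Z=1$ and $X$ uniform on $\{0,2\}$, with $T$, $X$ and $\xi$ independent. Then $H=1$, $\mathbf L=0$ and $V=\tau(1-\tau)$, whereas the printed formula gives $2\tau(1-\tau)$.

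Second, the printed bias vector is the random quantity $\sum_jD(t_{ij})\beta_\tau''(t_{ij})$. It needs an expectation and the factor $-\Sigma_{fX}^{-1}$.

Third, the only lower bound on $h$ in [7] is $nh\to\infty$. This is not enough.

**Proposition 1.** *There are a model and a kernel satisfying (A1), (A2), (A4), (A5) and (B1)–(B3), with $\beta_\tau\equiv0$ and all three weights equal, for which the following holds. If $\tilde\alpha=\alpha_\tau$, $nh/\log n\to\infty$ and $nh^2\to0$, then $\sqrt n(\hat\alpha_\tau-\alpha_\tau)$ is not bounded in probability.*

The example also meets the conditions printed in [7]. We do not decide whether the logarithm in (3.1) can be removed.

## Appendix: Proofs

We drop the subscript $\tau$ and write $c,C$ for positive constants. The conditions are as follows.

**(A1)** $p_T$ is positive and Lipschitz on its support $[0,1]$. The density $f_\xi(v\mid U)$ is bounded, and Lipschitz in $v$ near $0$, uniformly in $U$.

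**(A2)** $X$ and $Z$ are bounded, $\Sigma_Z$ is continuous, and $\Sigma_{fZ}$ and $D$ are Lipschitz. The matrices $\Sigma_{fZ}(t)$ and $\Sigma_{fX}$ are positive definite.

**(A3)** $m$ is fixed, $nh\to\infty$ and $nh^5=O(1)$.

**(A4)** $K$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$.

**(A5)** $\beta\in C^2[0,1]$.

**(B1)** $\delta(t)$, $1/\sigma^2$, $\Sigma_\sigma^{-1}(t)$ and $E(\epsilon_{ij}^4\mid t_{i1},\dots,t_{im})$ are bounded.

**(B2)** $E\mathbf h_i=0$, $\Psi$ is positive definite, and $\Upsilon$ has full column rank.

**(B3)** $\mathbf B_1=(\sum_jB_{\ell,jj}B_{\ell',jj})_{\ell,\ell'}$ is nonsingular and $\mathbf B_2=(\operatorname{tr}B_\ell)_\ell\ne0$. For some bounded $\delta_n(t)$, $Eg_i\{\delta_n(t),\gamma_0\}=O(h^3)$ uniformly in $t$.

These conditions are uniform in $t$ because (2.2) uses the whole fitted curve. They also spell out regularity left implicit in [7], such as the lower bound on $p_T$, the smoothness of $D$, and the fourth moments behind its Lemma 1. The expectation in (B3) is assumed to be exactly zero in [7], and $\mathbf B_1$ is inverted in its Section 3.1. Invertibility excludes basis matrices with zero diagonal, including some in [7, Remark 2.1]. This restriction affects only the local weight.

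Write $\mathbb P_n\phi=n^{-1}\sum_{i,j}\phi_{ij}$ and $P\phi=E\mathbb P_n\phi$. Estimated quantities inside $P$ are held fixed. For functions of a whole subject, put

$$\langle\phi\rangle=(nh)^{-1}\sum_i\phi_i,\qquad \bar E\phi=h^{-1}E\phi_i.$$

Let $R_i=1+\max_j|\epsilon_{ij}|$, $\chi_i=\mathbf 1(\min_j|t_{ij}-t|\le h)$ and $r=\{\log n/(nh)\}^{1/2}$. By (A3), $h^2=O(r)$ and $hr=o(n^{-1/2})$. Condition (3.1) says that $r^2=o(n^{-1/2})$.

We use three elementary facts.

**(C1) Convexity.** Let $-S(\theta)$ be a subgradient of a convex function, and let $Q\succeq cI$. Suppose $|S(\theta)+Q(\theta-\theta_0)|<c\eta$ on the sphere $|\theta-\theta_0|=\eta$. Then every minimizer lies within $\eta$ of $\theta_0$, since the function increases along each ray beyond the sphere.

**(C2) Bernstein's inequality.** Consider a class of functions bounded by $M\ge1$ and covered by $n^{O(1)}$ brackets of $L_2$-width $1/n$. Apply Bernstein's inequality and a union bound to the ends of the brackets. With probability at least $1-n^{-2}$, every $\phi$ in the class then satisfies

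$$|\langle\phi\rangle-\bar E\phi|\le C\{r(\bar E|\phi|^2)^{1/2}+Mr^2\}.\tag{4.1}$$

Each class below has a bounded, finite-dimensional index. On $\{R_i\le n^{1/4}\}$, its members are finite sums of products of Hölder factors and indicators that compare $\xi_{ij}$ or $t_{ij}$ with Lipschitz thresholds, all with constants $n^{O(1)}$. The relevant densities are bounded, so a grid of mesh $n^{-C}$ supplies the brackets.

By (B1), $\max_iR_i\le n^{1/4}$ with probability tending to one, and $\bar E\{\chi R^k\mathbf 1(R>n^{1/4})\}=O(n^{k/4-1})$ for $k=1,2$. Under (3.1), truncation and (4.1) therefore give, uniformly over such a class,

$$\langle\phi\rangle-\bar E\phi=\begin{cases}O_p(r)&\text{if }|\phi_i|\le C\chi_iR_i,\\ o_p(1)&\text{if }|\phi_i|\le C\chi_iR_i^2.\end{cases}\tag{4.2}$$

**(C3) Monotonicity.** For functions $b$ and $e$ of $U$, define the linearization error

$$\mathcal R(b,e)=\mathbb P_n[b\{\psi(\xi-e)-\psi(\xi)\}]+P[bfe].$$

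We always split $b$ into coordinates and into positive and negative parts, so assume $b\ge0$. If $e_-\le e\le e_+$, then

$$|\mathcal R(b,e)|\le\max_\pm|\mathcal R(b,e_\pm)|+P[bf(e_+-e_-)].$$

Suppose $Pb=O(1)$ and $\mathcal R(b,e+y)=o_p(\omega)$ for every nonrandom $y=y_n(U)$ that is uniformly $O(\omega)$. Then the same holds uniformly for $y=F^\top v+o_p(\omega)$, $|v|\le M\omega$, where $M$ is fixed, $F=F_n(U)$ is nonrandom and bounded, and the error term is uniform in $U$. To see this, round $v$ to a finite grid of mesh $\eta\omega$, apply the last display, and let $\eta\downarrow0$.

The first lemma is deterministic, and any normalizing constant may replace $nh$ in $\langle\cdot\rangle$.

**Lemma 1.** *Let $w_i=W_i/n$ and $\hat\vartheta$ maximize the empirical likelihood for the moments $g_i-G_i\vartheta$. Let $|g_i|+|G_i|\le\kappa_i$, where $\kappa_i\in\{0\}\cup[1,\infty)$. Suppose that $\langle\kappa^2\rangle=O(1)$, $\langle g\rangle=O(\omega)$ and $\omega\max_i\kappa_i\to0$. Suppose also that $\langle gg^\top\rangle\succeq cI$ and $\langle G\rangle^\top\langle G\rangle\succeq cI$. Then $\hat\vartheta=O(\omega)$ and, for some $\lambda=O(\omega)$,*

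$$W_i=1-\lambda^\top g_i+O(\omega^2\kappa_i^2),\qquad\langle G\rangle^\top\lambda=O(\omega^2),\qquad\langle gg^\top\rangle\lambda=\langle g\rangle-\langle G\rangle\hat\vartheta+o(\omega).$$

*Proof of Lemma 1.* The weights minimize $\sum_i(W_i-1-\log W_i)$ subject to the moment constraint alone, because rescaling to total mass $n$ can only lower this sum. The competitor $W_i^0=1-g_i^\top\langle gg^\top\rangle^{-1}\langle g\rangle$ meets the constraint at $\vartheta=0$ and is uniformly close to $1$. Since $x-1-\log x\ge(\sqrt x-1)^2$,

$$\langle(\sqrt W-1)^2\rangle\le\langle(W^0-1)^2\rangle=O(\omega^2).$$

Write $W-1=2(\sqrt W-1)+(\sqrt W-1)^2$. The Cauchy–Schwarz inequality gives $\langle|W-1|\kappa\rangle=O(\omega)$, and hence $\langle|W-1|\kappa^2\rangle=o(1)$. The constraint $\langle WG\rangle\hat\vartheta=\langle Wg\rangle$ now yields $\hat\vartheta=O(\omega)$. With $\hat g_i=g_i-G_i\hat\vartheta$, the matrix $\langle W\hat g\hat g^\top\rangle=\langle gg^\top\rangle+o(1)$ is nonsingular. Lagrange's rule therefore applies and gives

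$$W_i=(1+\lambda^\top\hat g_i)^{-1},\qquad\langle WG\rangle^\top\lambda=0.$$

Thus $\langle\hat g\rangle=\langle(1-W)\hat g\rangle=\langle W\hat g\hat g^\top\rangle\lambda$. This proves $\lambda=O(\omega)$ and the third assertion. The first two follow from the last display. □

For the global weight, use the normalizer $n$, $\kappa_i=CR_i$ and $\omega=n^{-1/2}$. Multiply the third assertion by $\mathbf L$, and use $\mathbf L\Upsilon=0$ and $\Upsilon^\top\lambda=o_p(n^{-1/2})$. We obtain

$$W_i=1-\lambda^\top\mathbf h_i+O_p(n^{-1})R_i^2,\qquad\lambda=\frac1n\sum_i\mathbf L\mathbf h_i+o_p(n^{-1/2}),\qquad\hat\gamma-\gamma_0=O_p(n^{-1/2}).\tag{4.3}$$

From now on, $\lambda$ denotes this global multiplier.

To describe the local fit, let $u=(T-t)/h$ and put

$$J_t=\binom{Z}{uZ},\quad k_t=\frac{K(u)}hJ_t,\quad d_t=Z^\top\{\beta(T)-\beta(t)-\beta'(t)(T-t)\},\quad Q_t=P[fk_tJ_t^\top].$$

The eigenvalues of $Q_t$ are bounded above and away from zero on $[0,1]$, since at least half of the kernel window lies in that interval. On $[h,1-h]$,

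$$Q_t=mp_T(t)\operatorname{diag}(1,\mu_K)\otimes\Sigma_{fZ}(t)+O(h).\tag{4.4}$$

Reparametrize (2.1) by $\theta=(\beta-\beta(t),\,h\{\beta^*-\beta'(t)\})$ and $a=\tilde\alpha-\alpha$, and call the minimizer $\hat\theta_t$. With equal weights, the objective is proportional to a convex function with subgradient $-S_t(\theta,a)$, where

$$S_t(\theta,a)=\mathbb P_n[k_t\psi(\xi+d_t-J_t^\top\theta-X^\top a)].$$

Write $S_t(\theta,a)=\langle\varrho\rangle$, so that $|\varrho_i|\le C\chi_i$. Weighting adds $\langle(W-1)\varrho\rangle$ to this score.

For a set $I$ of at most two subjects, let $\theta_t^I$ be the minimizer of smallest norm with equal weights, $a=0$, and the subjects in $I$ deleted. Write $\theta_t=\theta_t^\emptyset$.

**Lemma 2.** *Assume the conditions of Theorem 2.*

(i) *There are a nonrandom $\eta=o(n^{-1/2})$ and an event $\mathcal E$ with $\Pr(\mathcal E^c)=O(n^{-2})$ on which, for all $t$ and $I$,*

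$$|\theta_t|\le Cr,\qquad|S_t(\theta_t,0)|\le Cr^2,\qquad|\theta_t^I-\theta_t|\le\eta.$$

(ii) *With $\zeta=\iota\psi(\xi)\mathbf h^\top\lambda+fX^\top a$, uniformly in $t$,*

$$\hat\theta_t=\theta_t-Q_t^{-1}P[k_t\zeta]+o_p(n^{-1/2}).$$

*Proof of Lemma 2.* (i) We have $E\{\psi(\xi-e)\mid U\}=-fe+O(e^2)$, and $d_t=O(h^2)$ in the window. Apply (4.1) to the score, to its increments, and to the indicators of a zero residual. This defines $\mathcal E$, on which, for all $t$ and all $|\theta|,|\theta'|,|a|\le1$,

$$|S_t(0,0)|\le Cr,\qquad\mathbb P_n[|k_t|\mathbf 1(\xi+d_t=J_t^\top\theta)]\le Cr^2,\tag{4.5}$$

$$\begin{aligned}&\big|S_t(\theta,a)-S_t(\theta',0)+Q_t(\theta-\theta')+P[fk_tX^\top]a\big|\\&\qquad\le C\{r(|\theta-\theta'|+|a|)^{1/2}+r^2+|\theta|^2+|\theta'|^2+|a|^2\}.\end{aligned}\tag{4.6}$$

Take $\theta'=0$ and $a=0$, and apply (C1) on a sphere whose radius is a large multiple of $r$. This gives $|\theta_t|\le Cr$, and needs only $r\to0$ in place of (3.1). Zero is a subgradient at $\theta_t$, and two subgradients differ only through zero residuals. Hence (4.5) gives $|S_t(\theta_t,0)|\le Cr^2$.

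Now take $\theta'=\theta_t$ in (4.6). For $|\theta-\theta_t|+|a|=O(n^{-1/2})$,

$$S_t(\theta,a)=-Q_t(\theta-\theta_t)-P[fk_tX^\top]a+O(rn^{-1/4}).\tag{4.7}$$

Deleting two subjects changes the score by $O\{1/(nh)\}=O(r^2)$. So (C1) gives the last bound in (i), with $\eta=Crn^{-1/4}=o(n^{-1/2})$.

(ii) By (4.7) and (C1), it suffices to show that, uniformly in $t$ and in $|\theta|+|a|=O(r)$,

$$\langle(W-1)\varrho\rangle=-\iota P[k_t\psi(\xi)\mathbf h^\top]\lambda+o_p(n^{-1/2}).\tag{4.8}$$

This is trivial for the equal weight. For the global weight, only visits with $|\xi|\le Cr$ can have a residual whose sign differs from that of $\xi$. Thus (4.2) and the Cauchy–Schwarz inequality give $\langle\varrho\mathbf h^\top\rangle=P[k_t\psi(\xi)\mathbf h^\top]+o_p(1)$ and $\langle\chi R^2\rangle=O_p(1)$. Now (4.8) follows from (4.3).

For the local weight, let $g_i=g_i\{\delta_n(t),\hat\gamma\}$ and $G_i=-\partial g_i/\partial\delta$. Apply (4.2), with $(\delta,\gamma)$ included in the index. Terms involving two different visits contribute $O(h)$ to $\bar E$, since both must lie in the window. Terms involving a single visit depend on $j$ only through the entries $B_{\ell,jj}$. Put $\Gamma_t=h^{-1}E\{K(u)ZZ^\top/\sigma^2\}\succeq cI$. Then, for a bounded matrix $\Lambda$ depending on the index,

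$$\langle g\rangle=O_p(r),\qquad\langle gg^\top\rangle\succeq c\,\mathbf B_1\otimes I+o_p(1),$$

$$\langle G\rangle=\mathbf B_2\otimes\Gamma_t+O_p(r+h),\qquad\langle\varrho g^\top\rangle=\mathbf B_2^\top\otimes\Lambda+O_p(r+h).$$

Lemma 1 applies uniformly in $t$, with $\kappa_i=C\chi_iR_i$ and $\omega=r$. By its second assertion, the multiplier $\lambda_t=O_p(r)$ satisfies $(\mathbf B_2^\top\otimes I)\lambda_t=O_p(r^2+hr)$. Therefore

$$\langle(W-1)\varrho\rangle=-\Lambda(\mathbf B_2^\top\otimes I)\lambda_t+O_p(r^2+hr)=O_p(r^2+hr),\tag{4.9}$$

which is $o_p(n^{-1/2})$. □

For fixed $u\in[-1,1]$, let $e_u^I(U)$ be $J_t^\top\theta_t^I-d_t$ evaluated at $t=T-hu$, or zero if this $t$ is outside $[0,1]$. Write $e_u=e_u^\emptyset$. This is the error at $U$ of the unweighted line fitted at $T-hu$.

**Lemma 3.** *Assume the conditions of Theorem 2. Uniformly in $u$ and in nonrandom functions $b,y$ of $U$ with $|b|\le C$ and $|y|\le Cr$,*

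$$E\{|\mathcal R(b,e_u+y)|\mathbf 1_{\mathcal E}\}=o(n^{-1/2}).$$

*Proof of Lemma 3.* Treat each visit number $j$ separately and suppress it. Put $e^I=e_u^I+y$. After enlarging $\eta$ by a constant factor, these functions are $O(r)$ and within $\eta$ of one another on $\mathcal E$. For a fixed function $e$, let

$$\phi_i(e)=b(U_i)\{\mathbf 1(\xi_i<e(U_i))-\mathbf 1(\xi_i<0)\},\qquad\Phi(e)=E\phi_i(e).$$

Then $\phi_i$ is increasing, $\Phi$ is Lipschitz in the supremum norm, and $\Phi(e)=E(bfe)+O(\sup e^2)$. On $\mathcal E$, up to $O(\eta+r^2)$, the contribution of visit $j$ to $-\mathcal R$ therefore lies between the two averages $n^{-1}\sum_i\Delta_i$ given by

$$\Delta_i=\phi_i(e^{\{i\}}\pm\eta)-\Phi(e^{\{i\}}\pm\eta).$$

Fix either sign. For $k\ne i$, define $\Delta_i^k$ in the same way from $e^{\{i,k\}}$. Both $\Delta_i$ and $\Delta_i^k$ are bounded and have mean zero given all subjects other than $i$. Moreover, $\Delta_i^k$ does not involve subject $k$. Hence

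$$E(\Delta_i\Delta_k)=E\{(\Delta_i-\Delta_i^k)(\Delta_k-\Delta_k^i)\}.$$

On $\mathcal E$,

$$|\Delta_i-\Delta_i^k|\le C\big[\mathbf 1\{|\xi_i-e^{\{i,k\}}(U_i)|\le2\eta\}+\eta\big].$$

Given the other $n-2$ subjects, this bound and its counterpart for $k$ are independent, and each has mean $O(\eta)$. Thus $|E(\Delta_i\Delta_k)|\le C(\eta^2+n^{-2})$. Also $E\Delta_i^2=O(r)$, because $|\Delta_i|\le C\{\mathbf 1(|\xi_i|\le Cr)+r\}$ on $\mathcal E$. It follows that

$$E\Big(\frac1n\sum_i\Delta_i\Big)^2=O(r/n+\eta^2+n^{-2})=o(1/n).\qquad\square$$

*Proof of Theorem 1.* Fix $t$, put $\omega=(nh)^{-1/2}$, and consider $|\theta|=O(\omega)$. Note that $h^2=O(\omega)$ and $a=o_p(\omega)$.

We first show that the weights are negligible. Let $\varrho_i^0$ be $\varrho_i$ with every residual replaced by $\xi_{ij}$. For a single function, Chebyshev's inequality gives (4.2) with $\omega$ in place of $r$, without (3.1). Also $\max_i\chi_iR_i=O_p\{(nh)^{1/4}\}$, and replacing $\gamma_0$ by $\hat\gamma$ changes $g_i$ by $O_p(n^{-1/2})\chi_i$. Hence (4.3) and the derivation of (4.9) give, for all three weights,

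$$\langle(W-1)\varrho^0\rangle=O_p(n^{-1/2}+\omega^2+h\omega)=o_p(\omega),\qquad\langle\chi(W-1)^2\rangle=O_p(\omega^2).$$

Only visits with $|\xi|\le C\omega$ contribute to $\varrho-\varrho^0$. By the Cauchy–Schwarz inequality, $\langle(W-1)(\varrho-\varrho^0)\rangle=O_p(\omega^{3/2})$ uniformly.

Next, for nonrandom $y=O(\omega)$, $\mathcal R(k_t,y-d_t)$ has mean $O(\omega^2)$ and variance $O(\omega^3)$. By (C3), the weighted score is uniformly

$$\mathbb P_n[k_t\psi(\xi)]+P[fk_td_t]-Q_t\theta+o_p(\omega).$$

By (C1), $\hat\theta_t=Q_t^{-1}\{\mathbb P_n[k_t\psi(\xi)]+P[fk_td_t]\}+o_p(\omega)$. By (4.4) and Taylor's formula, the first block of $Q_t^{-1}P[fk_td_t]$ is $h^2\mu_K\beta''(t)/2+o(h^2)$. The first block of $\sqrt{nh}\,\mathbb P_n[k_t\psi(\xi)]$ is a sum of independent centered terms of size $O(\omega)$, and its variance tends to $m\tau(1-\tau)\varphi_Kp_T(t)\Sigma_Z(t)$. Lindeberg's theorem and (4.4) finish the proof. □

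*Proof of Theorem 2.* The fitted curve enters the score for $\alpha$ through $P[fXZ^\top(\hat\beta-\beta)(T)]$. We compute this quantity by integrating the first-order condition of the unweighted fit over $t$.

Let $A_t=mp_T(t)\,(D(t),0)\,Q_t^{-1}$, so that the quantity equals $\int_0^1A_tQ_t\hat\theta_t\,dt$. The matrix $A_t$ is bounded. By (4.4), it equals $(D(t)\Sigma_{fZ}^{-1}(t),0)+O(h)$ on $[h,1-h]$. Hence $H_n=\int_0^1A_tk_t\,dt$ tends to $H$ boundedly and almost surely. A variance bound and dominated convergence give

$$\mathbb P_n[(H_n-H)\psi(\xi)]=o_p(n^{-1/2}),\qquad P[(H_n-H)\zeta]=o_p(n^{-1/2}).\tag{4.10}$$

Let $b_u(U)=K(u)A_tJ_t\mathbf 1(0\le t\le1)$, evaluated at $t=T-hu$. Lemma 2(i), the substitution $t=T-hu$, and Lemma 3 give

$$\begin{aligned}O_p(r^2)&=\int_0^1A_tS_t(\theta_t,0)\,dt=\int_{-1}^1\mathbb P_n[b_u\psi(\xi-e_u)]\,du\\&=\mathbb P_n[H_n\psi(\xi)]-\int_0^1A_tQ_t\theta_t\,dt+\int_0^1A_tP[fk_td_t]\,dt+o_p(n^{-1/2}).\end{aligned}$$

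For $t\in[h,1-h]$, Taylor's formula and the Lipschitz conditions yield

$$A_tP[fk_td_t]=h^2\int_{-1}^1\!\int_0^1K(u)u^2(1-v)\,(mp_TD\beta'')(t+vhu)\,dv\,du+O(h^3).$$

Integrate over $t$ first. The shift $vhu$ and the two boundary strips then contribute $O(h^3)=o(n^{-1/2})$. With $x_0=h^2\mu_K\mathbf b/2$, this shows that $\int_0^1A_tP[fk_td_t]\,dt=-\Sigma_{fX}x_0+o(n^{-1/2})$. Combining these facts with Lemma 2(ii) and (4.10), we obtain

$$P[fXZ^\top(\hat\beta-\beta)(T)]=\mathbb P_n[H\psi(\xi)]-\Sigma_{fX}x_0-\iota\mathcal B\lambda-\Sigma_{fH}a+o_p(n^{-1/2}).\tag{4.11}$$

Now let $W$ be $n$ times the global weight. The score of (2.2) at $\alpha+x$ is

$$S^*(x)=\mathbb P_n[WX\psi(\xi-\hat e)],\qquad\hat e=Z^\top(\hat\beta-\beta)(T)+X^\top x.$$

Fix $M$ and consider $|x-x_0|\le Mn^{-1/2}$. By Lemma 2(ii),

$$\hat e=e_0+X^\top x_0+F^\top v+o_p(n^{-1/2}),\qquad v=(\lambda,a,x-x_0)=O_p(n^{-1/2}),$$

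where $F$ is nonrandom and bounded. Lemma 3 and (C3) give $\mathcal R(X,\hat e)=o_p(n^{-1/2})$ uniformly in $x$. Since $\sup|\hat e|=o_p(1)$, (4.3) and the law of large numbers give

$$\mathbb P_n[(W-1)X\psi(\xi-\hat e)]=-(\mathcal A+\mathcal B)\lambda+o_p(n^{-1/2}).$$

Using (4.11), we conclude that, uniformly in $x$,

$$S^*(x)=\frac1n\sum_i\mathcal S_i-\{\mathcal A+(1-\iota)\mathcal B\}\lambda+\Sigma_{fH}a-\Sigma_{fX}(x-x_0)+o_p(n^{-1/2}).$$

As $M$ is arbitrary, (C1) and (4.3) prove (3.2).

Finally, $\mathbf L\Psi\mathbf L=\mathbf L$ shows that $\mathcal S_i-\mathcal A\mathbf L\mathbf h_i$ has variance $V$ and is uncorrelated with $\mathbf L\mathbf h_i$. The summands in (3.2) therefore have mean zero and variance $V+(1-\iota)\mathcal B\mathbf L\mathcal B^\top$. The central limit theorem gives both limits. □

*Proof of Proposition 1.* Take $m=s=1$, $B_1=1$, $\tau=1/2$, $Z=1$ and $Y=\xi\sim N(0,1)$. Let $T$ be uniform and independent of $(X,\xi)$, and let $X=\pm1$ with $E(X\mid\xi)=\mu(\xi)$. Choose $\mu$ smooth, odd and compactly supported, with $|\mu|\le1/2$, $\mu(v)=v$ near $0$, and $E\{\mu(\xi)\mathbf 1(\xi>0)\}=0$.

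Given $X$, the density of $\xi$ is the normal density multiplied by $1+X\mu$. Its median is zero and its mean is linear in $X$. The conditions therefore hold with $\alpha=0$ and $\beta=\delta=0$. Both moment systems are exactly identified, so all weights equal $1/n$.

Choose a kernel with $K(0)=0$, and use minimizers of smallest norm. Then $\hat\beta_i=\hat\beta(t_i)$ is independent of $(X_i,\xi_i)$. For fixed $M$, it follows that $E|S^*(-M/\sqrt n)-S^*(0)|=O(n^{-1/2})$. Given all the $(t_k,\xi_k)$, the $\hat\beta_i$ are fixed and the $X_i$ are independent with means $\mu(\xi_i)$. Since $E\{X\psi(\xi)\}=0$,

$$S^*(-M/\sqrt n)=\frac1n\sum_i\mu(\xi_i)\{\psi(\xi_i-\hat\beta_i)-\psi(\xi_i)\}+O_p(n^{-1/2}).$$

The first step of Lemma 2 gives $\max_i|\hat\beta_i|=O_p(r)=o_p(1)$. With probability tending to one, the $i$th term thus equals $-|\xi_i|$ when $\xi_i$ lies between $0$ and $\hat\beta_i$, and is zero otherwise. The average is then at most $-\omega N_0/n$, where $\omega=(nh)^{-1/2}$ and $N_0=\#\{i:\omega<\xi_i<2\omega<\hat\beta_i\}$.

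Theorem 1 and independence give $EN_0\ge cn\omega$. Comparison with the binomial count $\#\{i:\omega<\xi_i<2\omega\}$ gives $EN_0^2\le C(n\omega)^2$. By the Paley–Zygmund inequality, $\Pr(N_0\ge c'n\omega)\ge c'$ for some $c'>0$.

Because $nh^2\to0$, we have $\omega^2\sqrt n\to\infty$. So $S^*(-M/\sqrt n)<0$ with probability at least $c'-o(1)$. Convexity then gives $\liminf_n\Pr(\sqrt n\,\hat\alpha\le-M)\ge c'$ for every $M$. □
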